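# On Multi-Row Mixing Inequalities for Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint chance constraint with $d$ rows, a random right-hand side and $n$ equally likely scenarios, at most $p$ of which may be violated, leads to an intersection of $d$ mixing sets with a cardinality constraint. The $(T,\Pi_L)$ inequalities of Küçükyavuz (2012) give facets of its convex hull that involve one row. We extend them to an explicit class, in the original variables, that couples any number of rows, and we give sufficient facet conditions that include the known one-row condition. We then determine the gap of this class, that is, the factor by which the excess of the continuous variables over their quantiles must be scaled to reach the convex hull. For $d\ge2$ the worst-case gap is $\Theta(\min\{\sqrt p,\ n-p,\ d/\ln d\})$. When only $d$ is prescribed, it is $(1+o(1))\,d/\ln d$. In contrast, all one-row inequalities together with all inequalities from linear combinations of the rows can leave a gap of at least $(p+1)/4$ with two rows. Sorting and one linear program either find a violated inequality of the class or certify the guarantee at a given point. The bound in $d$ extends to unequal rational probabilities if the risk level is relaxed by the largest scenario probability.

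**Key words:** Mixed-integer programming, joint chance constraints, mixing sets, facets, strength of valid inequalities, separation.

## 1. Introduction

Consider a joint chance constraint $P(y\ge\xi)\ge1-\tau$, where $\xi$ takes the values $h^1,\dots,h^n\in\mathbb R^d_+$ with equal probabilities. Write $h^i=(h_{1i},\dots,h_{di})$ and $[i,j]=\{i,\dots,j\}$. Let $p=\lfloor n\tau\rfloor$ and $r=n-p$, and assume $p,r\ge1$. The standard mixed-integer reformulation (Luedtke et al., 2010) contains the set

$$\mathcal J=\Big\{(y,z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n z_i\le p,\quad y_t\ge h_{ti}(1-z_i),\ t\in[1,d],\ i\in[1,n]\Big\}.$$

Each row $t$ defines a mixing set with a cardinality constraint.

Without the cardinality constraint, the mixing inequalities of the individual rows describe the convex hull (Atamtürk et al., 2000, Günlük and Pochet, 2001, Kılınç-Karzan et al., 2022). Luedtke et al. (2010) use the cardinality constraint to strengthen them. Küçükyavuz (2012) gives the larger class of $(T,\Pi_L)$ inequalities and shows that it contains facets of $\operatorname{conv}(\mathcal J)$. Abdi and Fukasawa (2016), Zhao et al. (2017) and Davarnia and Rahimian (2025) obtain further one-row classes, and Pathy and Rahimian (2026) derive intersection cuts.

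Less is known about inequalities with several rows. Küçükyavuz (2012) applies one-row inequalities to a nonnegative combination of the rows. This is called *blending*, and an efficient choice of the proportions is left open there. Zhao et al. (2017) combine inequalities of different rows and obtain facets under additional conditions. Küçükyavuz and Jiang (2022) note that no exact separation algorithm is known for those inequalities.

In this paper we extend the validity theorem and the sufficient facet condition for $(T,\Pi_L)$ inequalities to any number of rows. We also determine how closely the resulting class approximates $\operatorname{conv}(\mathcal J)$.

Let $q_t$ be the $(p+1)$st largest entry of row $t$, so that $y\ge q$ on $\mathcal J$. Let $\mathcal Z=\{z\in[0,1]^n:\sum_iz_i\le p\}$. In the spirit of Goemans (1995), define the *gap* of a relaxation $\mathcal P\subseteq\mathbb R^d\times\mathcal Z$ of $\mathcal J$ by

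$$\operatorname{gap}(\mathcal P)=\inf\{\rho\ge1:\ (q+\rho(y-q),z)\in\operatorname{conv}(\mathcal J)\text{ for all }(y,z)\in\mathcal P\}.$$

The vector $z$ and the risk level are not changed in this definition. For the relaxation $\mathcal R$ given by the proposed inequalities, we prove that for all $d\ge2$ and $1\le p<n$,

$$\sup_h\ \operatorname{gap}(\mathcal R)=\Theta\Big(\min\Big\{\sqrt p,\ n-p,\ \frac d{\ln d}\Big\}\Big).$$

Thus the gap is $O(\sqrt p)$ for any number of rows, and it is bounded independently of the sample size for fixed $d$. No collection of one-row or blending inequalities has either property.

Guarantees of a different kind are known for related optimization problems. Ahmed and Xie (2018) discuss ratios of order $p$ for chance-constrained covering. Svitkina and Fleischer (2011) give a bicriteria square-root approximation for submodular minimization with a cardinality lower bound. Chlamtáč et al. (2017) give an $O(n^{1/4+\epsilon})$ approximation for choosing a given number of $n$ sets with smallest union. These results concern objective values, whereas ours concern explicit inequalities and the convex hull in the $(y,z)$ space.

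**Outline.** Section 2 recalls the known inequalities and shows their limitation. Section 3 gives the new class, its facet conditions and a separation procedure. Section 4 proves the upper bounds on the gap, and Section 5 proves matching lower bounds. Section 6 treats unequal probabilities, and Section 7 concludes.

Throughout, $x^+=\max\{x,0\}$, $x(S)=\sum_{i\in S}x_i$, and $\mathbf e_t$ is the $t$th unit vector. A maximum over the empty set is zero.

## 2. Known inequalities for intersections of mixing sets

### 2.1. Inequalities for a single row

**Theorem 1** (Küçükyavuz (2012))**.** *Fix a row, drop its index, and assume $h_1\ge\dots\ge h_n$. Let $m\le p$, let $T=\{t_1<\dots<t_a\}\subseteq[1,m]$ and $t_{a+1}=m+1$, and let $\ell_1,\dots,\ell_{p-m}$ be distinct scenarios with $\ell_j\ge m+1+j$. Set $\alpha_{\ell_1}=h_{m+1}-h_{m+2}$ and, for $j\ge2$,*

$$\alpha_{\ell_j}=\max\Big\{\alpha_{\ell_{j-1}},\ h_{m+1}-h_{m+1+j}-\sum_{i<j:\ \ell_i>m+j}\alpha_{\ell_i}\Big\}.\tag{1}$$

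*The $(T,\Pi_L)$ inequality*

$$y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^{p-m}\alpha_{\ell_j}(1-z_{\ell_j})\ge h_{t_1}\tag{2}$$

*is valid for $\mathcal J$. It defines a facet of $\operatorname{conv}(\mathcal J)$ if $t_1=1$.*

### 2.2. Blending and its limits

For $\beta\in\mathbb R^d_+$, the *blending set* is the one-row set with continuous variable $\beta^\top y$, right-hand sides $\beta^\top h^i$ and the same cardinality constraint. We call any inequality valid for a blending set a *blending inequality*.

It is convenient to express convex combinations by random sets. Given $z\in\mathcal Z$, call a random set $U\subseteq[1,n]$ *admissible* if $|U|\ge r$ always and $P(i\in U)=1-z_i$ for all $i$. Then

$$(y,z)\in\operatorname{conv}(\mathcal J)\iff\text{some admissible }U\text{ has }y_t\ge\mathbb E\max_{i\in U}h_{ti}\text{ for all }t.\tag{3}$$

**Proposition 2.** *Let $d,a\ge2$, $p=da-1$ and $n\ge(2d-1)a$. Let $\mathcal P$ be defined by all blending inequalities and all valid inequalities that involve fewer than $d$ continuous variables. There is an instance with $\operatorname{gap}(\mathcal P)\ge(p+1)/d^2$.*

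*Proof.* Take disjoint sets $A_1,\dots,A_d$ of $a$ scenarios each, with $h^i=2\mathbf e_t$ for $i\in A_t$. The remaining scenarios form $A_0$ and have $h^i=\mathbf 1$. Then $q=\mathbf 1$. Consider the point with $z_i=0$ on $A_0$, $z_i=1-1/a$ elsewhere, and $y=(1+1/a)\mathbf 1$.

For $s\in[1,d]$, let $U_s$ consist of $A_0$, one uniformly random element of $A_s$ and, with probability $1/a$, all the other sets $A_t$. This set is admissible, and $\mathbb E\max_{i\in U_s}h_{ti}=y_t$ for $t\ne s$. Hence the point satisfies every valid inequality that does not involve $y_s$.

Given $\beta\ge0$ with $\sum_t\beta_t=1$, choose $s$ with $\beta_s\le1/2$. Then $\mathbb E\max_{i\in U_s}\beta^\top h^i\le1+1/a=\beta^\top y$. Thus $(y,z)\in\mathcal P$.

On the other hand, every point of $\mathcal J$ satisfies one of the $p+1$ scenarios outside $A_0$. Therefore $\sum_t(y_t-1)\ge1$ is valid, and the gap is at least $a/d$. $\square$

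## 3. Proposed valid inequalities for the intersection of mixing sets

The construction has three steps. First, for each row $t$, choose a *cap* $c_t\ge q_t$ and a possibly empty set $T_t=\{i_1,\dots,i_a\}$ with $h_{ti_1}\ge\dots\ge h_{ti_a}\ge c_t$. With $h_{ti_{a+1}}:=c_t$, put

$$s_t(z)=\sum_{j=1}^a(h_{ti_j}-h_{ti_{j+1}})(1-z_{i_j}).$$

Second, choose $\beta\in\mathbb R^d_+$, and blend the rows after clipping them:

$$\bar h_{ti}=\min\{c_t,\max\{h_{ti},q_t\}\},\qquad b_i=\beta^\top\bar h^i .$$

Relabel the scenarios so that $b_1\ge\dots\ge b_n$.

Third, choose $m\in[0,p]$ and, for each $k\in[m+1,p]$, a set $S_k\subseteq[k+1,n]$ such that $j_k:=|S_k|+k-p\ge1$. Let $\psi_k(\alpha)$ be the sum of the $r$ smallest numbers among $\alpha_{k+1},\dots,\alpha_n$. Starting from $\alpha^m=0\in\mathbb R^n$, define for $k=m+1,\dots,p$

$$\delta_k=\big(b_{m+1}-b_{k+1}-\psi_k(\alpha^{k-1})\big)^+,\qquad\alpha^k=\alpha^{k-1}+\frac{\delta_k}{j_k}\sum_{i\in S_k}\mathbf e_i,\tag{4}$$

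and let $\alpha=\alpha^p$.

**Theorem 3.** *The $(\beta,T,S)$ inequality*

$$\sum_{t=1}^d\beta_t\big(y_t-s_t(z)\big)+\sum_{i=1}^n\alpha_i(1-z_i)\ge b_{m+1}\tag{5}$$

*is valid for $\mathcal J$, and $\delta_k\le b_k-b_{k+1}$ for all $k\in[m+1,p]$. Every $(T,\Pi_L)$ inequality is of the form (5).*

*Proof.* An $r$-element subset of $[k+1,n]$ omits $p-k$ elements of that interval, so it contains at least $j_k$ elements of $S_k$. Hence

$$\psi_k(\alpha^k)\ge\psi_k(\alpha^{k-1})+\delta_k\ge b_{m+1}-b_{k+1}.$$

The bound $\psi_k(\alpha^k)\ge b_{m+1}-b_{k+1}$ also holds for $k=m$. It follows that $\psi_k(\alpha^{k-1})\ge\psi_{k-1}(\alpha^{k-1})\ge b_{m+1}-b_k$, which gives $\delta_k\le b_k-b_{k+1}$.

Let $|U|\ge r$ and $k+1=\min U$, so that $k\le p$. If $k>m$, then $\alpha(U)\ge\psi_k(\alpha^k)$. If $k\le m$, then $b_{k+1}\ge b_{m+1}$. In both cases

$$\max_{i\in U}b_i+\alpha(U)\ge b_{m+1}.\tag{6}$$

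Now take $(y,z)\in\mathcal J$ and $U=\{i:z_i=0\}$. If $i_j$ is the first element of $T_t$ in $U$, then $s_t(z)\le h_{ti_j}-c_t\le y_t-c_t$. If there is no such element, then $s_t(z)=0$. Thus $y_t-s_t(z)\ge\min\{y_t,c_t\}\ge\bar h_{ti}$ for all $i\in U$, and (5) follows from (6).

For the last claim, consider the choice

$$S_{m+j}=\{\ell_j,\dots,\ell_{p-m}\},\qquad\text{with distinct }\ell_j\ge m+1+j.\tag{7}$$

Here all $j_k$ equal $1$. The first step gives $\alpha_{\ell_1}=b_{m+1}-b_{m+2}$. Before step $k=m+j$ with $j\ge2$, the $p-k+1$ elements of $S_k$ all carry the largest current coefficient, $\alpha_{\ell_{j-1}}$. Therefore

$$\psi_k(\alpha^{k-1})=\alpha_{\ell_{j-1}}+\sum_{i<j:\ \ell_i>k}\alpha_{\ell_i},$$

and (4) becomes (1) with $b$ in place of $h$. Taking $\beta=\mathbf e_t$, $T_t=T$ and $c_t=h_{t,m+1}$ in the order of row $t$ gives (2). $\square$

**Theorem 4.** *Let $\beta\ne0$ and $D=\{t:\beta_t>0\}$, and restrict $\beta$ and the vectors $\bar h^i$ to the coordinates in $D$. Suppose that the sets $S_k$ are given by (7) and that the following conditions hold.*

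*(a) The set $[1,m+1]$ has a partition $(C_t)_{t\in D}$ such that $\bar h^i=v^t$ for all $i\in C_t$, where the vectors $v^t$ are affinely independent and $\beta^\top v^t=b_{m+1}$.*

*(b) For $t\in D$, the set $T_t$ contains a maximizer of row $t$, and $T_t\cup\{i:h_{ti}>c_t\}$ is a proper subset of $C_t$.*

*(c) $\bar h^k\ge\bar h^i$ whenever $k\le p+1$ and $i>\max\{k,m+1\}$.*

*Then (5) defines a facet of $\operatorname{conv}(\mathcal J)$.*

For a $(T,\Pi_L)$ inequality with $t_1=1$, these conditions hold automatically with $C_t=[1,m+1]$.

*Proof.* Let $L=\{\ell_1,\dots,\ell_{p-m}\}$. We specify a point by $V=\{i:z_i=1\}$ and $w=(y_t-s_t(z))_{t\in D}$. The variables $y_t$ with $t\notin D$ take arbitrary large values. We use two families of tight points.

For the first family, fix $t\in D$ and write $T_t=\{i_1,\dots,i_a\}$. Take $w=v^t$ and $V=L\cup([1,m+1]\setminus C_t)\cup X$, where $X$ is one of the following sets:

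- the empty set;
- a singleton $\{i\}$ with $i\in(C_t\setminus T_t)\cup([m+2,n]\setminus L)$;
- $X_j=\{i_1,\dots,i_j\}\cup\{i:h_{ti}>h_{ti_{j+1}}\}$ with $j\in[1,a]$.

By (b), $|X|\le|C_t|-1$, so $|V|\le p$. Since $v^t_t=c_t$, we have $y_t=h_{ti_1}$ in the first two cases and $y_t=h_{ti_{j+1}}$ in the third. Thus row $t$ is satisfied. For $t'\in D\setminus\{t\}$ and $i\notin V$, conditions (a)–(c) give $h_{t'i}\le\bar h_{t'i}\le v^t_{t'}=y_{t'}$. These points are therefore feasible, and they are tight by (a).

For the second family, fix $j\in[1,p-m]$. Let $j'\le j$ be the largest index with

$$\alpha_{\ell_{j'}}=b_{m+1}-b_{m+1+j'}-\sum_{i<j':\ \ell_i>m+j'}\alpha_{\ell_i}.$$

The index $1$ has this property, and (1) gives $\alpha_{\ell_j}=\alpha_{\ell_{j'}}$. Take $w=\bar h^{m+1+j'}$ and $V=[1,m+j']\cup(\{\ell_{j'},\dots,\ell_{p-m}\}\setminus\{\ell_j\})$. Then $|V|=p$. The point is feasible by (b) and (c), and it is tight by the choice of $j'$.

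Any linear equation that holds on the face can be written as

$$\sum_t\gamma_t(y_t-s_t(z))+\sum_i\lambda_i(1-z_i)=\lambda_0 .$$

Clearly $\gamma_t=0$ for $t\notin D$. In the first family, compare $X=\emptyset$ with the singletons and then with $X_1,\dots,X_a$. This gives $\lambda_i=0$ for all $i\notin L$, and hence $\gamma^\top v^t=\lambda_0$ for all $t\in D$. By (a), $(\gamma,\lambda_0)$ is a multiple of $(\beta,b_{m+1})$.

After subtracting that multiple of (5), we may assume $\gamma=0$ and $\lambda_0=0$. The second family now gives $\lambda_{\ell_1}=0,\lambda_{\ell_2}=0,\dots$ in turn. Since $\mathcal J$ is full-dimensional, the face is a facet. $\square$

The inequality $\sum_ty_t\ge d+1$ from the proof of Proposition 2 is such a facet. It arises from $\beta=\mathbf 1$, $c_t=2$, $m=p$, $C_t=A_t$ and singletons $T_t\subset A_t$.

**Example 1.** Let $d=2$, $n=8$ and $p=5$, with the following data.

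| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $h_{1i}$ | 9 | 7 | 5 | 5 | 4 | 2 | 1 | 0 |
| $h_{2i}$ | 4 | 4 | 8 | 5 | 3 | 1 | 1 | 0 |

Here $q=(2,1)$. For $c=(7,5)$ and $\beta=(1,2)$ we obtain $b=(15,15,15,15,10,4,4,4)$. Let $T_1=\{1\}$, $T_2=\{3\}$ and $m=3$. The sets $S_4=\{6,7\}$ and $S_5=\{7\}$ give the two-row facet

$$y_1+2y_2+2z_1+6z_3+5(1-z_6)+6(1-z_7)\ge23 .$$

The sets $S_4=S_5=\{6,7,8\}$, which are not of the form (7), give the valid inequality

$$y_1+2y_2+2z_1+6z_3+\tfrac{11}3\,(3-z_6-z_7-z_8)\ge23.\qquad\square$$

### 3.1. Separation and the choice of proportions

Let $\mathcal R$ be the set of points of $\mathbb R^d\times\mathcal Z$ that satisfy all inequalities (5). Replacing $y$ by $y-q$ and $h_{ti}$ by $(h_{ti}-q_t)^+$ translates both $\mathcal J$ and $\mathcal R$. **In this subsection and in Section 4 we therefore assume $q=0$.**

Fix $z\in\mathcal Z$ and let $u=\mathbf 1-z$, so that $\sum_iu_i\ge r$. Define

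$$\sigma(B)=\max_{i\in B}u_i,\qquad\mu_t=\int_0^\infty\sigma(\{i:h_{ti}>\theta\})\,d\theta .$$

The number $\mu_t$ is the lower bound on $y_t$ given by the mixing inequalities.

Let $H$ consist of $r-1$ scenarios with the largest values $u_i$, with ties broken by a fixed rule. Let $\bar H$ consist of the other $p+1$ scenarios. Put

$$\Gamma(x)=x+\sum_{i\in H}(x-u_i)^+,\qquad G(s)=\max\{x\in[0,1]:\Gamma(x)\le s\}.$$

The function $\Gamma$ is continuous and strictly increasing on $[0,1]$, and

$$\Gamma(x)+\sum_{i\in H}\min\{u_i,x\}=rx.\tag{8}$$

In particular $\Gamma(1)\le u(\bar H)$, so $G(u(\bar H))=1$. For $g\in\mathbb R^n_+$ define

$$\Lambda(g)=\int_0^\infty\Big[1-G\big(u(\{i\in\bar H:g_i\le\theta\})\big)\Big]\,d\theta .$$

This function is nondecreasing and positively homogeneous. If $g_1\ge\dots\ge g_n\ge g_{n+1}:=0$, then

$$\Lambda(g)=\sum_{k=1}^n(g_k-g_{k+1})(1-x_k),\qquad x_k:=G\big(u(\bar H\setminus[1,k])\big),\tag{9}$$

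where $1=x_0\ge x_1\ge\dots\ge x_n=0$.

Let $\mathcal R_0$ be the set of points $(y,z)\in\mathbb R^d\times\mathcal Z$ with

$$y\ge\mu\qquad\text{and}\qquad\beta^\top y\ge\Lambda(\beta^\top h^1,\dots,\beta^\top h^n)\quad\text{for all }\beta\ge0.\tag{10}$$

**Proposition 5.** *We have $\mathcal R\subseteq\mathcal R_0$. For rational data and a rational point of $\mathbb R^d\times\mathcal Z$, one can in polynomial time either confirm membership in $\mathcal R_0$ or find a violated inequality (5). The procedure solves one linear program with $n+d+1$ variables and $O(rp)$ constraints besides bounds.*

*Proof.* Suppose $y_t<\mu_t$. Scan row $t$ in nonincreasing order, and put into $T_t$ the first scenario and each scenario at which the running maximum of $u$ increases. With $c_t=0$ we have $s_t(z)=\mu_t$. Hence (5) with $\beta=\mathbf e_t$ and $m=p$ is violated.

Next suppose $\beta^\top y<\Lambda(b)$, where $b_i=\beta^\top h^i$. Take $c_t=\max_ih_{ti}$ and $T_t=\emptyset$ for all $t$. Sort $b$, define $x_k$ by (9), and let $m$ be the largest index in $[0,p]$ with $x_m=1$. For $k\in[m+1,p]$ put

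$$H_k=\{i\in H:u_i<x_k\},\qquad S_k=(\bar H\cup H_k)\setminus[1,k].$$

Then $j_k\ge|H_k|+1$. Since $x_k<1$, we have $\Gamma(x_k)=u(\bar H\setminus[1,k])$, and so

$$(|H_k|+1)\,x_k=u(\bar H\setminus[1,k])+u(H_k)\ge u(S_k).$$

Thus $u(S_k)/j_k\le x_k$. The bound on $\delta_k$ in Theorem 3 now gives

$$b_{m+1}-\alpha^\top u\ \ge\ b_{m+1}-\sum_{k=m+1}^p(b_k-b_{k+1})x_k\ \ge\ \Lambda(b),$$

so (5) is violated. This proves $\mathcal R\subseteq\mathcal R_0$.

It remains to find $\beta$. Let $\eta_1\le\dots\le\eta_{r-1}$ be the values $u_i$ for $i\in H$. Set $\eta_0=0$, $\eta_r=1$ and $\Delta_j=\eta_j-\eta_{j-1}$. The slope of $\Gamma$ on $[\eta_{j-1},\eta_j]$ is $j$. We claim that, with $i\in\bar H$ and $j\in[1,r]$,

$$\Lambda(b)=\min\Big\{\sum_{i,j}b_i\omega_{ij}:\ \sum_i\omega_{ij}=\Delta_j\ \ \forall j,\quad\sum_jj\,\omega_{ij}\le u_i\ \ \forall i,\quad\omega\ge0\Big\}.\tag{11}$$

For feasible $\omega$ and $C\subseteq\bar H$, let $\omega(C)=\sum_{i\in C}\sum_j\omega_{ij}$. The slopes of $\Gamma$ increase, so $\Gamma(\omega(C))\le\sum_{i\in C}\sum_jj\,\omega_{ij}\le u(C)$. Thus $\omega(C)\le G(u(C))$. The objective equals $\int_0^\infty[1-\omega(\{i\in\bar H:b_i\le\theta\})]\,d\theta$, which is therefore at least $\Lambda(b)$.

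For equality, list $\bar H$ by nondecreasing $b_i$, and let $C_l$ contain its first $l$ elements. Assign the interval $[G(u(C_{l-1})),G(u(C_l))]$ to the $l$th element $i$. Let $\omega_{ij}$ be the length of its intersection with $[\eta_{j-1},\eta_j]$. These intervals cover $[0,1]$, and

$$\sum_jj\,\omega_{ij}=\min\{u(C_l),\Gamma(1)\}-\min\{u(C_{l-1}),\Gamma(1)\}\le u_i .$$

So $\omega$ is feasible and $\omega(C_l)=G(u(C_l))$ for all $l$. This proves (11).

By duality, the maximum of $\Lambda(b)-\beta^\top y$ over normalized $\beta$ is the value of

$$\begin{aligned}\max\quad&\sum_{j=1}^r\Delta_j\lambda_j-\sum_{i\in\bar H}u_i\gamma_i-\beta^\top y\\ \text{s.t.}\quad&\lambda_j-j\gamma_i\le\beta^\top h^i,\qquad i\in\bar H,\ j\in[1,r],\\&\textstyle\sum_t\beta_t=1,\quad\beta\ge0,\quad\gamma\ge0 .\end{aligned}$$

The second condition in (10) fails exactly when this value is positive, and an optimal solution then supplies $\beta$. $\square$

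This procedure is not an exact separation algorithm for all inequalities (5). However, the guarantees of the next section hold at every point that it fails to cut off.

## 4. Strength of the proposed inequalities

The following is our main result. Recall that the data are translated so that $q=0$.

**Theorem 6.** *Let $d\ge2$ and $(y,z)\in\mathcal R_0$.*

*(i) We have $(\rho y,z)\in\operatorname{conv}(\mathcal J)$ for*

$$\rho=\min\{164\lceil\sqrt p\,\rceil,\ 3r+1,\ \rho_d\},$$

*where $\rho_d\le3d$ depends only on $d$ and $\rho_d=(1+o(1))\,d/\ln d$ as $d\to\infty$. In particular, $\operatorname{gap}(\mathcal R)\le\rho$.*

*(ii) For every $\epsilon>0$ there is a constant $C$, depending only on $d$ and $\epsilon$, such that $((1+\epsilon)y+C\mu,z)\in\operatorname{conv}(\mathcal J)$.*

Part (ii) says that, for fixed $d$, the new inequalities are nearly exact at points where the mixing bound $\mu$ is small compared with $y$.

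Throughout the section, $z\in\mathcal Z$ is fixed. We first construct a good admissible set for one row. We then rearrange it so that it rarely meets two different blocks of a given partition of the scenarios. Finally, we choose the blocks so that the componentwise maximum over each block is small.

The first lemma uses the flow model for preemptive scheduling of Horn (1974).

**Lemma 7.** *For every $g\in\mathbb R^n_+$ there is an admissible $U$ with*

$$\mathbb E\max_{i\in U}g_i\le\Lambda(g)+2\int_0^\infty\sigma(\{i:g_i>\theta\})\,d\theta .$$

*Proof.* Assume $g_1\ge\dots\ge g_n$, and define $x_k$ by (9). For $k\in[0,n]$ let

$$\sigma_k=\sigma([1,k]),\qquad w_k=(x_k-2\sigma_k)^+,\qquad F_k(x)=\sum_{i>k}\min\{u_i,x\}.$$

The sequence $w_k$ is nonincreasing, and $w_i\le1-u_i$ for $i\ge1$.

We first show that

$$x_k>2\sigma_k\quad\Longrightarrow\quad F_k(x)\ge rx\ \text{ for all }x\in[0,x_k-\sigma_k].\tag{12}$$

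Since $F_k$ is concave and $F_k(0)=0$, it suffices to consider $x=x_k-\sigma_k$, which exceeds $\sigma_k$. Suppose some $i\in\bar H$ has $u_i>x$. Then all $r$ elements of $H\cup\{i\}$ have $u$-value greater than $x$. They lie outside $[1,k]$, so $F_k(x)\ge rx$. Otherwise,

$$\sum_{i\in\bar H\setminus[1,k]}\min\{u_i,x\}=u(\bar H\setminus[1,k])\ge\Gamma(x+\sigma_k)\ge\Gamma(x)+\sigma_k\,|H\cap[1,k]|,$$

where the last step uses $u_i\le\sigma_k<x$ for $i\le k$. The last term is at least $\sum_{i\in H\cap[1,k]}\min\{u_i,x\}$. Adding the terms of $F_k(x)$ with $i\in H$ and using (8) proves (12).

Next we show that

$$\sum_{i=1}^n\min\{u_i,(x-w_i)^+\}\ge rx\qquad\text{for all }x\in[0,1].\tag{13}$$

Let $k$ be the largest index with $x_k>2\sigma_k$ and $x\le x_k-\sigma_k$. The index $0$ has both properties. For $i>k$, either $w_i=0$ or $w_i=x_i-2\sigma_i<x-u_i$. In both cases the $i$th term of (13) is at least $\min\{u_i,x\}$. Hence (13) follows from (12).

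Cut $[0,1]$ into intervals $I$ at the points $w_i$, and write $|I|$ for length. Build a network with three kinds of arcs:

- from the source to each scenario $i$, with capacity $u_i$;
- from $i$ to each interval $I\subseteq[w_i,1]$, with capacity $|I|$;
- from each interval $I$ to the sink, with capacity $r|I|$.

If $X$ is the union of the intervals on the sink side of a cut, the capacity of that cut is at least

$$r(1-|X|)+\sum_i\min\{u_i,|X\cap[w_i,1]|\}.$$

This is at least $r$ by (13), because $|X\cap[w_i,1]|\ge(|X|-w_i)^+$. So some flow saturates all arcs into the sink.

Let $\zeta_{iI}$ be its values on the middle arcs. Since $u_i\le1-w_i$, we can increase these values within the middle capacities until $\sum_I\zeta_{iI}=u_i$ for every $i$. For each $I$, the vector $(\zeta_{iI}/|I|)_i$ then lies in the integral polytope $\{x\in[0,1]^n:\sum_ix_i\ge r\}$.

Choose $I$ with probability $|I|$, and then choose a set $U$ of size at least $r$ with these inclusion probabilities. The set $U$ is admissible. It can meet $[1,k]$ only if $I\subseteq[w_k,1]$, so

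$$P(U\cap[1,k]\ne\emptyset)\le1-w_k\le1-x_k+2\sigma_k .$$

Multiplying by $g_k-g_{k+1}$ and summing over $k$ proves the lemma. $\square$

The next proof is an uncrossing argument. The support that it produces is a strongly separated family in the sense of Leclerc and Zelevinsky (1998).

**Lemma 8.** *Let $g_1\ge\dots\ge g_n\ge0$. Some admissible $U$ that minimizes $\mathbb E\max_{i\in U}g_i$ has the following property. Whenever every element of $B$ precedes every element of $B'$,*

$$P(U\text{ meets both }B\text{ and }B')\le2\sigma(B)+2\sigma(B').$$

*Proof.* Let $W(V)=\sum_{i\in V}2^{-i}$. The minimizing distributions form a nonempty polytope. Choose one that maximizes $\mathbb E\,W(U)^2$.

Let $V,V'$ be in its support with $W(V)\ge W(V')$. Then $\min V\le\min V'$. Suppose there are $i<i'$ with $i\in V'\setminus V$ and $i'\in V\setminus V'$. Move the same small probability from $V$ to $(V\setminus\{i'\})\cup\{i\}$ and from $V'$ to $(V'\setminus\{i\})\cup\{i'\}$.

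This preserves admissibility. It does not decrease the smallest element of either set, so the objective does not increase. It raises the larger $W$-value and lowers the smaller by the same positive amount, so $\mathbb E\,W(U)^2$ increases. This is a contradiction. Consequently,

$$V'\cap B\subseteq V\quad\text{or}\quad V\cap B'\subseteq V'.\tag{14}$$

Let $\pi$ be the probability in the statement, and let $V,V'$ be independent copies of $U$. With probability at least $\pi^2/2$, both copies meet $B$ and $B'$ and satisfy $W(V)\ge W(V')$. In that event (14) holds.

Conditioning on $V'$ gives $P(\emptyset\ne V'\cap B\subseteq V,\ V'\cap B'\ne\emptyset)\le\pi\sigma(B)$. Conditioning on $V$ bounds the other alternative by $\pi\sigma(B')$. Hence $\pi^2/2\le\pi(\sigma(B)+\sigma(B'))$. $\square$

**Proposition 9.** *Let $f$ be a nondecreasing subadditive set function on $[1,n]$ with $f(\emptyset)=0$. Let $\mathcal B$ be a partition of $[1,n]$, and set $g_i=f(B)$ for $i\in B\in\mathcal B$. There is an admissible $U$ with*

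$$\mathbb Ef(U)\le\Lambda(g)+10\sum_{B\in\mathcal B}\sigma(B)f(B).$$

*Proof.* Order the scenarios so that $g$ is nonincreasing and every block is an interval. Take $U$ from Lemma 8. Since $U$ is a minimizer, Lemma 7 gives

$$\mathbb E\max_{i\in U}g_i\le\Lambda(g)+2\sum_B\sigma(B)f(B).$$

Among the blocks met by $U$, let $B^*$ be one with the smallest value of $\sigma$. By monotonicity and subadditivity,

$$f(U)\le\max_{i\in U}g_i+\sum_{B\ne B^*:\ B\cap U\ne\emptyset}f(B).$$

Fix a block $B$. Let $B^-$ be the union of the earlier blocks whose $\sigma$-value is at most $\sigma(B)$, and let $B^+$ be the corresponding union of later blocks. If $B$ appears in the last sum, then $U$ meets $B$ and at least one of $B^-$ and $B^+$. By Lemma 8, this has probability at most $8\sigma(B)$. Taking expectations completes the proof. $\square$

We also need a standard random covering argument. Let $\Sigma=\{x\in\mathbb R^d_+:\|x\|_1\le1\}$. A *$\kappa$-cover* is a finite set of vectors in $\kappa\Sigma$ such that every $x\in\Sigma$ is componentwise at most one of them.

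**Lemma 10.** *For $\lambda>0$ and an integer $K\ge1$, there is a $(1+d/\lambda+d/K)$-cover with at most $\lceil e^\lambda K\ln(d+1)\rceil$ vectors.*

*Proof.* At most $(d+1)^K$ points of $\Sigma$ have all coordinates in $\frac1K\mathbb Z$. A uniformly random point of $(1+d/\lambda)\Sigma$ dominates a given $x\in\Sigma$ with probability

$$\Big(1-\frac{\|x\|_1}{1+d/\lambda}\Big)^d\ge(1+\lambda/d)^{-d}\ge e^{-\lambda}.$$

By the union bound, the stated number of independent samples dominates all the grid points with positive probability. Adding $1/K$ to every coordinate of each sample gives the cover. $\square$

*Proof of Theorem 6.* Fix $\beta\ge0$, and define

$$f(V)=\sum_t\beta_t\max_{i\in V}h_{ti},\qquad b_i=f(\{i\}),\qquad\phi=\min_{U\text{ admissible}}\mathbb Ef(U).$$

Let $M=\beta^\top\mu$ and $Y=\beta^\top y$. By (10), $M\le Y$ and $\Lambda(b)\le Y$.

By (3) and the separation theorem, a point $(y',z)$ belongs to $\operatorname{conv}(\mathcal J)$ if $\beta^\top y'\ge\phi$ for every $\beta\ge0$. It therefore suffices to bound $\phi$. Exchanging the order of integration gives

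$$M=\int_0^1f(\{i:u_i>s\})\,ds\ \ge\ \int_0^1\max_{i:\,u_i>s}b_i\,ds=\int_0^\infty\sigma(\{i:b_i>\theta\})\,d\theta.\tag{15}$$

*The bounds $3d$ and $3r+1$.* By Lemma 7 and (15), some admissible $U$ has $\mathbb E\max_{i\in U}b_i\le3Y$. Since $f(U)\le d\max_{i\in U}b_i$, we get $\phi\le3dY$.

Let $U_0$ consist of the first $r$ elements of $U$. Then $\mathbb Ef(U_0)\le3rY$ and $u^0_i:=P(i\in U_0)\le u_i$. Choose $u'_i\in[0,u_i]$ with $(1-u^0_i)(1-u'_i)=1-u_i$. Let $U_1=\{i:u'_i>s\}$, where $s$ is uniform on $[0,1]$ and independent of $U_0$. The set $U_0\cup U_1$ is admissible, and $\mathbb Ef(U_1)\le M$ by (15). Thus $\phi\le(3r+1)Y$.

For the remaining bounds, let $A_l=\{i:2^{-l-1}<u_i\le2^{-l}\}$ for $l\ge0$. Restricting the first integral in (15) to $(0,2^{-l-1})$, or splitting it over the intervals $(2^{-l-2},2^{-l-1})$, gives

$$2^{-l}f(A_l)\le2M,\qquad\sum_{l\ge0}2^{-l}f(A_l)\le4M.\tag{16}$$

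*The bound $164\lceil\sqrt p\,\rceil$.* Let $k=\lceil\sqrt p\,\rceil$. By (16), $f(A_0)\le2M$. At most $2p$ scenarios lie outside $A_0$, because each of them has $z_i\ge1/2$. We apply Proposition 9 to $f'(V)=f(V\setminus A_0)$.

Scenarios in $A_0$, and those with $u_i=0$ or $b_i=0$, form singleton blocks, for which $\sigma(B)f'(B)=0$. Classify the other scenarios by the integers $(l,\nu)$ with $i\in A_l$ and $2^{\nu-1}<b_i\le2^\nu$. Split each class into blocks of size $k$ and at most one smaller block. Such a block has $f'(B)\le k2^\nu$. Hence $g\le2kb$ and $\Lambda(g)\le2kY$.

There are at most $2p/k\le2k$ blocks of size $k$ in these classes. By (16), they contribute at most $4kM$ to $\sum_B\sigma(B)f'(B)$.

For fixed $\nu$, let $\hat u_\nu$ be the largest $u_i$ in the classes $(l,\nu)$. There is at most one smaller block for each $l$, so the $\sigma$-values of these blocks sum to at most $3\hat u_\nu$. Also, $\sigma(\{i:b_i>\theta\})\ge\hat u_\nu$ for $\theta\in(2^{\nu-2},2^{\nu-1})$. By (15), $\sum_\nu2^\nu\hat u_\nu\le4M$, so the smaller blocks contribute at most $12kM$. Altogether,

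$$\phi\le2M+2kY+160kM\le164kY .$$

*The bound from a cover.* Suppose there is a $\kappa$-cover with $N$ vectors, and let $0<\epsilon\le1$. We claim that

$$\phi\le(1+\epsilon)\kappa\,\Lambda(b)+O\big(N\epsilon^{-1}\ln(2\kappa)\big)\,M,\tag{17}$$

with an absolute implied constant.

Scenarios with $u_i=0$ or $b_i=0$ again form singletons. Every other scenario $i$ receives three labels:

- the integer $l$ with $i\in A_l$;
- the integer $\nu\ge0$ with $(1+\epsilon)^{-\nu-1}<b_i/f(A_l)\le(1+\epsilon)^{-\nu}$;
- a vector of the cover that dominates $(\beta_th_{ti}/b_i)_{t\in[1,d]}$.

Scenarios with the same labels form a block. Such a block satisfies

$$f(B)\le f(A_l)\min\{1,\kappa(1+\epsilon)^{-\nu}\}.$$

In particular, $g\le(1+\epsilon)\kappa b$. By (16),

$$\sum_B\sigma(B)f(B)\le4MN\sum_{\nu\ge0}\min\{1,\kappa(1+\epsilon)^{-\nu}\}=O\big(N\epsilon^{-1}\ln(2\kappa)\big)M .$$

Proposition 9 gives (17).

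For large $d$, apply Lemma 10 with $\lambda=\ln d-7\ln\ln d$ and $K=\lceil\ln^2d\rceil$, and take $\epsilon=1/\ln d$. Then $N=O(d/\ln^4d)$, so the coefficient of $M$ in (17) is $O(d/\ln^2d)$. Therefore

$$\phi\le\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\frac d{\ln d}\,Y .$$

Let $\rho_d$ be the smaller of this factor and $3d$ for large $d$, and let $\rho_d=3d$ otherwise. This proves (i).

Finally, rounding coordinates up to multiples of $\epsilon/d$ gives a $(1+\epsilon)$-cover with at most $(d/\epsilon+2)^d$ vectors. Substituting it into (17) and rescaling $\epsilon$ proves (ii). $\square$

## 5. Tightness of the bounds

**Theorem 11.** *(i) For all $d\ge2$ and $p,r\ge1$, there is an instance with*

$$\operatorname{gap}(\mathcal R)=\Omega(\min\{\sqrt p,\ r,\ d/\ln d\}).$$

*(ii) For every large $d$ there is an instance, with $n$ and $p$ depending on $d$, such that $\operatorname{gap}(\mathcal R)\ge(1-o(1))\,d/\ln d$.*

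*Both bounds remain true after all blending inequalities are added to $\mathcal R$. Bound (ii) remains true if one also adds every valid inequality with at most $\sqrt d/\lceil\ln d\rceil$ continuous variables.*

*Proof.* Both constructions have $q=0$ and a set $A$ of $Nr_0$ scenarios, with $h^i=0$ outside $A$. Set $z_i=1-1/N$ on $A$, $z_i=0$ on $r-r_0$ other scenarios, and $z_i=1$ on the rest. Let

$$y_t=\frac1{|A|}\sum_{i\in A}h_{ti}+\frac3N\max_ih_{ti}.\tag{18}$$

Any ordering of $A$ gives an admissible set $U$. To obtain it, cut $A$ into $N$ consecutive groups of size $r_0$, choose one group uniformly, and add the scenarios with $z_i=0$.

Suppose $0\le b_i\le\beta^\top h^i$ for all $i$, and order $A$ by nonincreasing $b_i$. The maximum in each group after the first is at most the average in the preceding group. Hence

$$\mathbb E\max_{i\in U}b_i\le\frac{b(A)}{|A|}+\frac1N\max_ib_i\le\beta^\top y-\frac2N\sum_t\beta_t\max_ih_{ti}.$$

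This shows that $(y,z)$ satisfies all blending inequalities. Moreover, $s_t(z)\le\max_ih_{ti}/N$ for every choice of $c_t$ and $T_t$. Taking expectations in (6) therefore shows that $(y,z)$ satisfies all inequalities (5).

In any convex combination of points of $\mathcal J$ with this $z$, every point satisfies at least $r_0$ scenarios of $A$. We use this to bound $\sum_ty'_t$ from below when $(y',z)\in\operatorname{conv}(\mathcal J)$.

(i) Let $N$ be the largest integer with $N^2\le p$, $N\le r$ and $d_0:=\lceil200N\ln N\rceil\le d$. Then $N=\Omega(\min\{\sqrt p,r,d/\ln d\})$. Every gap is at least $1$, so we may assume $N\ge2$.

Take $r_0=N$. Each of the first $d_0$ rows is the indicator vector of an independent, uniformly random $N$-element subset of $A$. The other rows are zero. Since $N\le p$, we have $q=0$.

A fixed $N$-element subset of $A$ meets the support of a given random row with probability at least $1-(1-1/N)^N>0.6$. By Hoeffding's inequality, it meets fewer than $d_0/2$ supports with probability at most $e^{-d_0/50}\le N^{-4N}$. There are at most $N^{2N}$ such subsets. Hence, for some choice of the rows, each of them meets at least $d_0/2$ supports.

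For this instance, $(y',z)\in\operatorname{conv}(\mathcal J)$ implies $\sum_ty'_t\ge d_0/2$. In contrast, (18) gives $\sum_ty_t=4d_0/N$. The gap is at least $N/8$.

(ii) Let $k=\lceil\ln d\rceil$ and $v_j=\sum_{l=j}^k1/l$ for $j\in[1,k]$. The scenarios are all tuples $i=(i_1,\dots,i_k)\in[1,d]^k$, and

$$h_{ti}=\max\{v_j:i_j=t\}.$$

Let $A$ contain all scenarios, with $N=d$ and $r=r_0=d^{k-1}$. For large $d$, each row has $(d-1)^k\ge r$ zeros, so $q=0$. Since $\sum_jv_j=k$, equation (18) gives

$$\sum_ty_t\le k+3v_1=(1+o(1))\ln d .$$

Take any $(y',z')\in\mathcal J$, and let $\chi_j$ be the fraction of rows with $y'_t\ge v_j$. At most $d^k\prod_j\chi_j$ tuples are satisfied, so $\prod_j\chi_j\ge1/d$. Also $y'_t\ge\sum_{j:\,v_j\le y'_t}1/j$. The arithmetic-geometric mean inequality gives

$$\sum_ty'_t\ge d\sum_{j=1}^k\frac{\chi_j}j\ge d\,k\,(d\cdot k!)^{-1/k}\ge(1-o(1))\,d,$$

because $d^{-1/k}\ge1/e$ and $k/(k!)^{1/k}\to e$. This proves the bound.

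Finally, fix a set $D$ of at most $\sqrt d/k$ rows. The fraction of tuples with at least two entries in $D$ is at most $\binom k2(|D|/d)^2\le1/d$. Place these tuples first, so that they all lie in the first group. Next place the tuples with exactly one entry in $D$, row by row, in nonincreasing order of their value in that row. Place the remaining tuples last.

For $t\in D$ and $\theta\ge0$, the set $B=\{i:h_{ti}>\theta\}$ lies in the union of the first group and an interval of at most $|B|$ positions. It therefore meets at most $|B|/r+3$ groups, and $P(U\cap B\ne\emptyset)\le|B|/n+3/N$. Integrating over $0\le\theta<\max_ih_{ti}$ gives $\mathbb E\max_{i\in U}h_{ti}\le y_t$ for all $t\in D$ simultaneously. Hence $(y,z)$ satisfies every valid inequality whose continuous variables lie in $D$. $\square$

## 6. Valid inequalities for unequal probabilities

The bound $\rho_d$ does not depend on the number of scenarios, so it can be transferred to a knapsack constraint by duplicating scenarios. Let the probabilities be $\pi_i=n_i/N$, with positive integers $n_i$ summing to $N$. Let $\mathcal K(\tau)$ be defined like $\mathcal J$, with $\sum_i\pi_iz_i\le\tau$ in place of the cardinality constraint. Assume $1\le p:=\lfloor N\tau\rfloor<N$.

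Replace scenario $i$ by $n_i$ copies, and let $q$ be the quantile vector of this instance. In each inequality (5) for it, substitute $z_i$ for the variables of all copies of $i$.

**Corollary 12.** *The resulting inequalities are valid for $\mathcal K(\tau)$. Suppose that $d\ge2$ and that $(y,z)$ satisfies them, with $z\in[0,1]^n$ and $\sum_in_iz_i\le p$. Then*

$$(q+\rho_d(y-q),z)\in\operatorname{conv}\mathcal K\big(\tau+\max_i\pi_i\big).$$

*Proof.* Duplication maps $\mathcal K(\tau)$ into the set $\mathcal J$ of the enlarged instance, which proves validity. By Proposition 5 and Theorem 6, the duplicated and scaled point is a convex combination of points of $\mathcal J$.

Consider one of these points. Let $y'$ be its continuous part and $x_i$ the fraction of copies of $i$ whose variable equals $1$. Then $\pi^\top x\le\tau$, and $y'\ge h^i$ whenever $x_i<1$. The vector $x$ lies in the polytope

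$$\{x'\in[0,1]^n:\ \pi^\top x'\le\tau,\ x'_i=1\text{ whenever }x_i=1\}.$$

Each vertex of this polytope has at most one fractional coordinate, and is a convex combination of its roundings. Together with $y'$, every such rounding belongs to $\mathcal K(\tau+\max_i\pi_i)$. Averaging proves the claim. $\square$

## 7. Conclusion

The $(\beta,T,S)$ inequalities extend the $(T,\Pi_L)$ inequalities from one row to any number of rows, and they include facets that involve all rows. For equal probabilities and $d\ge2$, their worst-case gap is $\Theta(\min\{\sqrt p,n-p,d/\ln d\})$. The proportions needed for this guarantee come from one linear program at each point to be separated.

Several questions remain. The conditions of Theorem 4 are only shown to be sufficient, and for several rows they require ties and dominance relations among the clipped scenarios. Exact separation of the whole class is open. Theorem 11 concerns the stated families of inequalities and does not exclude stronger polynomial-time relaxations. We have not tested the inequalities computationally.
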